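\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multifractality of the H-Theory Hierarchy at Finite Scale Separation and Application to Empirical Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
H theory describes the fluctuating variance of a multiscale system by a chain of stochastic differential equations. Its Meijer $G$-function distributions, and the eigenvalue distributions built on them, are derived for infinitely separated time scales. We analyze the scalar chain without this approximation, for both the Wishart and inverse Wishart classes, any constant ratio $b>1$ between successive scales, and any common shape parameter $\beta>0$. We prove that, as the number of levels grows, the background converges to a stationary random measure which is nonzero exactly when $\beta$ exceeds a critical value. In that case the measure is multifractal. Its moments scale with a strictly concave exponent $\zeta(\alpha)$ and are finite exactly below the root $\alpha_*>1$ of $\zeta(\alpha)=1$. When the background has finite variance, we obtain an exact equation for the intermittency exponent $2-\zeta(2)$. For large correlation matrices of returns that share a nonzero limiting background, the eigenvalue distribution has a power-law tail of index $\alpha_*$, to logarithmic accuracy, in both classes. The proofs rest on an exact duality between the cascade and the same cascade run from small to large scales.
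\end{abstract}

\keywords{Hierarchical Models, Intermittency, Multiplicative Cascades, Stochastic Volatility, Random Matrix Theory}
\maketitle

\section{Introduction}

In many complex systems the intensity of the fluctuations is itself a fluctuating quantity. The dissipation rate of a turbulent fluid and the volatility of a financial market both come in bursts, and the bursts contain smaller bursts over a wide range of scales \cite{kolmogorov,ghashghaie}. This intermittency is measured by averaging the intensity over a window of length $\tau$. The signal is called multifractal when the moments of the average scale as powers of $\tau$ with exponents that are nonlinear in the order.

The standard explanation is a cascade in which each scale multiplies the intensity by an independent random factor \cite{mandelbrot}. Kahane and Peyri\`ere \cite{kp} determined when such a cascade survives the limit of infinitely many scales, which of its moments are finite, and what its dimension is. Stationary versions were constructed later, some of them causal \cite{calvet,mnr,barral,bacry}. In all these models the product of independent factors is part of the definition.

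H theory starts instead from equations of motion. In the model of Salazar and Vasconcelos \cite{salazar}, extended by Mac\^edo {\it et al.}~\cite{macedo}, each level of a hierarchy relaxes toward the level above it and is driven by its own noise. If each level is treated as frozen while the next one equilibrates, the background becomes a product of independent gamma or inverse-gamma variables. De Moraes {\it et al.}~extended the resulting distributions to matrices \cite{matrixH}. They then used them to generalize the Marchenko-Pastur (MP) distribution, finding a stretched-exponential tail in the Wishart class and a power-law tail in the inverse Wishart class, and they read their fit to the S\&P 500 spectrum as evidence of a turbulent cascade \cite{source}.

This interpretation raises a basic question: do the equations of H theory produce a turbulent cascade? The freezing argument cannot decide it. That argument sends the ratio $b$ of successive time scales to infinity with the number $N$ of levels fixed, whereas an inertial range requires $N\to\infty$ with $b$ fixed. At finite $b$ each level averages its input over time, and the ratios between successive levels are dependent. It is not clear in advance whether intermittency survives the repeated averaging.

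Dependence between scales has been treated in other settings. These include cascades on trees \cite{waymire}, fixed points of branching shell models \cite{tuteri}, and passive scalars \cite{benzi,flows}. For stochastic shell models, anomalous exponents have recently been computed in perturbation theory \cite{mailybaev}. We know of no such analysis of the H-theory equations.

In this article we answer the question for both classes, for every constant ratio $b>1$ and every common shape parameter $\beta>0$. We prove the counterparts of the three Kahane-Peyri\`ere theorems, including the borderline cases, together with two-sided scaling laws whose exponents are strictly concave. The exponents differ from those of the frozen approximation. In particular, when the background has finite variance, the intermittency exponent $\mu$ is the positive root of
\begin{equation}\label{mu}
\prod_{j=0}^{\infty}\frac{1-b^{-\mu-2j-1}}{1-b^{-\mu-2j}}=\tilde\beta,
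\qquad
\tilde\beta=\begin{cases}\beta+1,&\text{Wishart class},\\ \beta,&\text{inverse Wishart class}.\end{cases}
\end{equation}
We also show that, whenever the infinite cascade survives, it gives the eigenvalue distribution a power-law tail in both classes.

Section~\ref{sec:review} recalls the dynamics and establishes the duality on which the proofs are based. The moments of the background are studied in Sec.~\ref{sec:moments}, and the infinite hierarchy in Sec.~\ref{sec:limit}, which contains the main theorem. Section~\ref{sec:eigen} treats correlation matrices. A discussion and our conclusions follow in Secs.~\ref{sec:disc} and \ref{sec:concl}. Three appendices complete the proofs.

\section{H-Theory Dynamics: Brief review and duality}\label{sec:review}

The background variables obey \cite{macedo,matrixH}
\begin{equation}\label{sde}
d\varepsilon_i=-\gamma_i(\varepsilon_i-\varepsilon_{i-1})\,dt+\kappa_i\,\varepsilon_i^{s}\varepsilon_{i-1}^{1-s}\,dW_i,\qquad i\ge1,
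\end{equation}
where the $W_i$ are independent Brownian motions. The value $s=1/2$ gives the Wishart (gamma) class and $s=1$ the inverse Wishart (inverse-gamma) class. Throughout the paper,
\begin{equation}\label{par}
s\in\{\tfrac12,1\},\qquad \varepsilon_0=1,\qquad \gamma_i=b^{\,i},\qquad \kappa_i^2=2\gamma_i/\beta,\qquad b>1,\quad \beta>0.
\end{equation}
Given $\varepsilon_{i-1}$, two solutions driven by the same $W_i$ approach each other in mean like $e^{-\gamma_it}$, by the Yamada-Watanabe argument \cite[Ch.~IX]{ry}. Sending the initial time to $-\infty$, level by level, gives the unique stationary solution with finite means. We always work with this solution. It has $\E\varepsilon_i=1$, and it is ergodic because it is a shift-covariant function of the Brownian increments.

It is useful to regard one level as a random map from an input to an output. The input is a nonnegative measure $x$ on the time axis, and functions are identified with densities. We assume that
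\[
Kx(t)=\int_{(-\infty,t]}\gamma e^{-\gamma(t-u)}x(du)
\]
is finite for all $t$. The output $\Phi x$ is defined below for each class. A subscript $i$ on $K$ or $\Phi$ means that $\gamma=\gamma_i$, and every application of $\Phi$ uses independent noise. Given the slower levels, $\varepsilon_i$ has the law of $\Phi_i\varepsilon_{i-1}$.

\subsection{Wishart class}

Let $Y$ solve $dY=dv+(2Y/\beta)^{1/2}dB$ with $Y(0)=0$, so that $2\beta Y$ is a squared Bessel process of dimension $2\beta$. A time change solves Eq.~(\ref{sde}):
\begin{equation}\label{phiW}
\Phi x(t)=e^{-\gamma t}\,Y\big(e^{\gamma t}Kx(t)\big).
\end{equation}
The first level $\varepsilon_1(0)$ has the law of $\xi=G_\beta/\beta$, where $G_\beta$ is a standard gamma variable of shape $\beta$. All its moments are finite, and we set $\amax=\infty$.

\subsection{Inverse Wishart class}

Here Eq.~(\ref{sde}) is linear, and
\begin{equation}\label{phiIW}
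\Phi x(t)=\int_{(-\infty,t]}\gamma e^{-\gamma(t-u)}\mathcal E(u,t)\,x(du),\qquad
\mathcal E(u,t)=e^{\kappa[W(t)-W(u)]-\kappa^2(t-u)/2}.
\end{equation}
Thus $\varepsilon_N$ is a partition function of the polymer of O'Connell and Yor \cite{oy}, modified so that each layer runs $b$ times faster than the previous one. Now $\varepsilon_1(0)$ has the law of $\xi=\beta/G_{\beta+1}$. Its moments of positive order are finite exactly below $\amax=\beta+1$.

\subsection{Properties common to both classes}

In law, $\Phi$ commutes with time translations and with multiplication by positive constants. Changing $\gamma$ amounts to changing the unit of time, and $\E\Phi x=Kx$.

Take $\gamma=1$ and fix $x$. Then $y=\Phi x$ is a strong Markov process. If $\mathcal G_t$ denotes its past, then
\begin{align}
\E[y(t')\,|\,\mathcal G_t]&=e^{-(t'-t)}y(t)+\int_{(t,t']}e^{-(t'-u)}x(du),\qquad t'\ge t,\label{mean}\\
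\Pb\Big(\int_t^{t+1}y\ge \tfrac14y(t)\,\Big|\,\mathcal G_t\Big)&\ge c_0,\label{persist}
\end{align}
where $c_0>0$ depends only on $s$ and $\beta$. The bound (\ref{persist}) also holds at stopping times. For $s=1$ it follows from $y(t')\ge e^{-(t'-t)}\mathcal E(t,t')y(t)$. For $s=1/2$, the process $Y$ started from $z$ has mean $z+v$ and variance $(2zv+v^2)/\beta$ after a time $v$. The conditional $L^2$ norm of the integral is therefore at most $(1+1/\beta)^{1/2}$ times its conditional mean. That mean is at least $y(t)/2$, so the Paley-Zygmund inequality applies.

For a measure $h$ and a function $y$, write $[h,y]=\int y(-t)\,h(dt)$. This pairing is symmetric when both arguments are functions, and $[h,Kx]=[x,Kh]$. The last identity extends from the mean to the whole distribution.

\begin{lemma}[Duality]\label{lem:dual}
If $Kh$, $Kx$ and $[h,Kx]$ are finite, then
\[
[h,\Phi x]\eqd[x,\Phi h].
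\]
In the Wishart class both sides have the law of $\sum_j\lambda_jG^{(j)}_\beta/\beta$, with independent gamma variables $G^{(j)}_\beta$ and numbers $\lambda_j\ge0$ that do not depend on $\beta$.
\end{lemma}

\begin{proof}
For $s=1$, replace $W(t)$ by $-W(-t)$ in Eq.~(\ref{phiIW}).

For $s=1/2$ we use the transposition argument of Donati-Martin and Yor \cite{dmy}. Suppose first that $2\beta=1$, so that $Y$ is the square of a Brownian motion. As a process in $t$, $\Phi x(-t)$ is then the square of the integral of
\[
A(t,u)=\gamma^{1/2}e^{\gamma(t+u)/2}\,\one_{\{t+u\le0\}}
\]
against a white noise of intensity $x(du)$. Hence $[h,\Phi x]\eqd\sum_j\lambda_jg_j^2$, where the $g_j$ are independent standard Gaussians and the $\lambda_j$ are the squared singular values of the Hilbert-Schmidt operator $A:L^2(x)\to L^2(h)$. Since the kernel is symmetric, exchanging $h$ and $x$ replaces $A$ by its adjoint and leaves the $\lambda_j$ unchanged.

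Squared Bessel processes are additive in their dimension \cite[Ch.~XI]{ry}. For general $\beta$, the Laplace transform of $2\beta[h,\Phi x]$ is therefore $\prod_j(1+2z\lambda_j)^{-\beta}$, and so is that of $2\beta[x,\Phi h]$.
\end{proof}

Let $\varphi=\Phi\delta_0$ be the response to an impulse at rate $\gamma=1$. For $t\ge0$ it equals $e^{-t}Y(1)$ or $e^{-t}\mathcal E(0,t)$, according to the class. At unit rate, Lemma~\ref{lem:dual} gives, for each fixed $t$,
\begin{equation}\label{impulse}
\Phi x(t)\eqd\int\varphi(t-u)\,x(du).
\end{equation}

We fix an arbitrary $\bar\alpha\in(1,\amax)$, and then $\theta\in(0,1)$ such that $\xi_\theta=\int_0^\infty e^{\theta t}\varphi(t)\,dt$ belongs to $L^{\bar\alpha}$. For $s=1$ this is possible because $\|\mathcal E(0,t)\|_{\bar\alpha}=e^{(\bar\alpha-1)t/\beta}$. The letters $c$ and $C$ denote positive constants that never depend on the number of levels, and $\asymp$ means equality up to such constants.

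\section{Moments of the background at finite scale separation}\label{sec:moments}

In this section $0<\alpha\le\bar\alpha$, and the constants are locally uniform in $\alpha$. We write $a_n=a_n(\alpha)=\E\,\varepsilon_n(0)^\alpha$.

\subsection{The dual cascade}

Let $X_n(t)=\varepsilon_n(b^{-n}t)$ be the $n$th level in its own time unit. Then $X_n$ is the output of a unit-rate level with input $X_{n-1}(\cdot/b)$. For a nonzero finite measure $h$ on $[0,\infty)$, let $|h|$ be its mass and put
\[
|h|_\theta=\int e^{\theta t}h(dt),\qquad R(h)=\frac{|h|_\theta}{|h|},\qquad \Psi h(t)=b\,(\Phi h)(bt),
\]
where $\Phi$ has unit rate. The number $R(h)\ge1$ measures how far $h$ is spread. Lemma~\ref{lem:dual} says that $[h,X_n]\eqd[\Psi h,X_{n-1}]$, with independent arguments on the right.

Define the Markov chain $\psi_0=\delta_0$, $\psi_k=\Psi\psi_{k-1}$, and let $Z_k=|\psi_k|$. This is the hierarchy run from the fastest level to the slowest, and $Z_k$ is a positive martingale of mean one. By induction, the conditional law of $Z_n$ given $\psi_0,\dots,\psi_k$ is that of $[\psi_k,X_{n-k}]$. In particular $Z_n\eqd\varepsilon_n(0)$, and
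\begin{equation}\label{split}
a_{n+m}=\E F_m(\psi_n),\qquad\text{where } F_m(h)=\E\big([h,X_m]^\alpha\big).
\end{equation}
Jensen's inequality and stationarity give
\begin{equation}\label{jensen}
F_m(h)\le|h|^\alpha a_m\quad(\alpha\ge1),\qquad F_m(h)\ge|h|^\alpha a_m\quad(\alpha\le1).
\end{equation}
Thus $a_n$ is submultiplicative for $\alpha\ge1$ and supermultiplicative for $\alpha\le1$.

The frozen approximation replaces every $\psi_k$ by a point mass, which turns (\ref{jensen}) into an equality. Our substitute is that $\psi_k$ remains localized, even on the rare events that dominate the moments. This is where $b>1$ is essential.

\begin{lemma}\label{lem:loc}
For all $n$, $\E[Z_n^\alpha R(\psi_n)^\alpha]\le Ca_n$.
\end{lemma}

\begin{proof}
Let $x(u)=e^{-\theta u/b}$. Then $|\Psi h|_\theta=[x,\Phi h]\eqd[h,\Phi x]$. By Eq.~(\ref{impulse}), $\|\Phi x(-t)\|_{\bar\alpha}\le e^{\theta t/b}\|\xi_\theta\|_{\bar\alpha}$. The inequalities of Minkowski and H\"older yield
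\[
\big\||\Psi h|_\theta\big\|_{\bar\alpha}\le C|h|_{\theta/b}\le C|h|_\theta^{1/b}|h|^{1-1/b}.
\]
Set $A_n=\E|\psi_n|_\theta^\alpha$. Another use of H\"older's inequality gives $A_{n+1}\le CA_n^{1/b}a_n^{1-1/b}$. We also have $a_{n+1}\ge\min(1,a_1)a_n$, by the martingale property if $\alpha\ge1$ and by (\ref{jensen}) otherwise. Therefore
\[
A_{n+1}/a_{n+1}\le C\,(A_n/a_n)^{1/b}.
\]
Since $b>1$, the ratio $A_n/a_n$ is bounded.
\end{proof}

\begin{lemma}\label{lem:comp}
For all $n\ge0$ and all $h$ with $R(h)<\infty$,
\[
c\,R(h)^{-\alpha/\theta}\le\frac{F_n(h)}{|h|^\alpha a_n}\le C\,R(h)^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. In view of (\ref{jensen}), we need the lower bound only for $\alpha>1$ and the upper bound only for $\alpha<1$. Let $x=X_{n-1}(\cdot/b)$.

Condition on $x$ and on $X_n$ up to time $-L$. By Eq.~(\ref{mean}) and Jensen's inequality, every nondecreasing convex function $\phi\ge0$ satisfies
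\begin{equation}\label{convex}
\E\,\phi([h,X_n])\ge\E\,\phi\big(e^{-L}h[0,L]\,X_n(0)\big).
\end{equation}
For $L=\theta^{-1}\log(2R(h))$, Markov's inequality gives $h[0,L]\ge|h|/2$. This proves the lower bound.

Now let $\alpha<1$, and suppose first that $h$ is a probability measure on $[0,1]$. Then $Kh\le\sum_{j\ge0}e^{1-j}\one_{[j,j+1)}$. Jensen's inequality given $x$, followed by subadditivity of $v^\alpha$, shows that
\[
F_n(h)\le\E\big([Kh,x]^\alpha\big)\le C\,\E\Big(\int_0^1x\Big)^\alpha .
\]
By Eq.~(\ref{impulse}), $a_n\ge\E(\min_{[0,1]}\varphi)^\alpha\,\E(\int_0^1x)^\alpha$, so $F_n(h)\le Ca_n$. For general $h$, subadditivity and stationarity then give
\[
F_n(h)\le Ca_n\sum_{j\ge0}h[j,j+1)^\alpha\le Ca_n|h|_{\theta/2}^\alpha\le Ca_n|h|^\alpha R(h)^{\alpha/2}.\qedhere
\]
\end{proof}

\subsection{Scaling exponents}

Write $H_n=\E[\varepsilon_n(0)\log\varepsilon_n(0)]$.

\begin{theorem}\label{thm:moments}
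Assume (\ref{par}). There is a strictly convex function $\Lambda$ on $(0,\amax)$, with $\Lambda(0+)=\Lambda(1)=0$, such that for each $\alpha$ in this interval
\begin{equation}\label{Lambda}
\E\,\varepsilon_N(0)^\alpha\asymp e^{N\Lambda(\alpha)},\qquad N\ge0.
\end{equation}
It is differentiable at $1$, with $\Lambda'(1)=\inf_{n\ge1}H_n/n$. For $1<\alpha<\amax$ it lies strictly below the frozen value $\log\E\xi^\alpha$. If $\amax>2$, then $\mu=\Lambda(2)/\log b$ is the unique positive root of Eq.~(\ref{mu}).
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:comp} into Eq.~(\ref{split}). Under the probability measure with density $Z_n^\alpha/a_n$, the variable $R(\psi_n)^\alpha$ has bounded mean, by Lemma~\ref{lem:loc}. Hence
\[
c\,a_na_m\le a_{n+m}\le C\,a_na_m .
\]
As in the theory of quasi-Bernoulli measures \cite{bmp}, Fekete's lemma applied to both inequalities gives (\ref{Lambda}). The function $\Lambda$ is convex, as a limit of convex functions. For $\alpha\le1$ we have $a_1^n\le a_n\le1$, whence $\Lambda(0+)=\Lambda(1)=0$.

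For $\alpha>1$, submultiplicativity gives $\Lambda(\alpha)=\inf_nn^{-1}\log a_n(\alpha)$. Divide by $\alpha-1$ and take the infimum over $\alpha$. Exchanging the two infima shows that the right derivative of $\Lambda$ at $1$ is $\inf_nH_n/n$. Moreover, $\psi_1$ has a positive density and $X_1$ is not constant in time, so Jensen's inequality is strict in $a_2\le a_1^2$. Thus $\Lambda(\alpha)<\log a_1=\log\E\xi^\alpha$.

Strict convexity and differentiability at $1$ are proved in Appendix~\ref{app:fluct}. Equation~(\ref{mu}) is derived in the next subsection.
\end{proof}

\subsection{The intermittency exponent}

Let $\amax>2$, which is equivalent to $\tilde\beta>1$, and take $\alpha=2$. Iterating Eq.~(\ref{sde}) gives
\[
\varepsilon_N=1+\sum_{i=1}^NK_N\cdots K_{i+1}\nu_i,\qquad
\nu_i(t)=\int_{-\infty}^te^{-\gamma_i(t-u)}\kappa_i\,\varepsilon_i^s\varepsilon_{i-1}^{1-s}\,dW_i(u).
\]
The terms of the sum are orthogonal. For $s=1/2$, It\^o's formula and stationarity give $a_i=(1+1/\beta)\E[\varepsilon_i\varepsilon_{i-1}]$. In both classes, therefore, $\kappa_i^2\E[\varepsilon_i^{2s}\varepsilon_{i-1}^{2-2s}]=2\gamma_ia_i/\tilde\beta$. Put $r=1/b$. The It\^o isometry and Plancherel's formula lead to the renewal equation
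\begin{equation}\label{renewal}
a_N=1+\frac1{\tilde\beta}\sum_{i=1}^Nu_{N-i}\,a_i,\qquad
u_n=\frac1\pi\int_{-\infty}^\infty\frac{dk}{\prod_{j=0}^n(1+r^{2j}k^2)}.
\end{equation}

Integrals of this type were evaluated by Ramanujan \cite{ramanujan}, and the computation we need is short. For $n\ge1$, inserting the factor $1+r^{2n}k^2$ in the integrand of $u_n$ gives $u_{n-1}$. Inserting $1+k^2$ gives $u_{n-1}/r$. Eliminating the $k^2$ term, we find $(1-r^{2n})u_n=(1-r^{2n-1})u_{n-1}$, with $u_0=1$. The generating function $u(z)=\sum_nu_nz^n$ thus obeys $(1-z)u(z)=(1-rz)u(r^2z)$, so that
\[
u(z)=\prod_{j\ge0}\frac{1-r^{2j+1}z}{1-r^{2j}z},\qquad
\sum_{N\ge1}a_Nz^N=\frac{z}{(1-z)\,[1-u(z)/\tilde\beta]}.
\]
The series $u$ has positive coefficients and increases from $1$ to $\infty$ on $[0,1)$. The radius of convergence of the second series is therefore the unique root of $u(z)=\tilde\beta$ in $(0,1)$. By (\ref{Lambda}) this radius is $b^{-\mu}$, which proves Eq.~(\ref{mu}).

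By an identity of Gauss, $u(r)=\sum_{n\ge0}r^{n(n+1)/2}$. Hence $\mu<1$ exactly when
\begin{equation}\label{theta}
\sum_{n=0}^\infty b^{-n(n+1)/2}<\tilde\beta .
\end{equation}

\section{The infinite hierarchy}\label{sec:limit}

We now turn to the background integrated over time. Define the strictly concave function
\begin{equation}
\zeta(\alpha)=\alpha-\Lambda(\alpha)/\log b,\qquad 0<\alpha<\amax,
\end{equation}
which satisfies $\zeta(1)=1$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume (\ref{par}). Almost surely, the measures $\varepsilon_N(t)\,dt$ converge vaguely to a stationary random measure $M$. There is a number $\beta_c=\beta_c(s,b)\in(0,\infty)$ such that $\Lambda'(1)<\log b$ if and only if $\beta>\beta_c$.

If $\beta\le\beta_c$, then $M=0$ almost surely. If $\beta>\beta_c$, then $\E M[0,\tau]=\tau$, the equation $\zeta(\alpha)=1$ has exactly one root $\alpha_*$ in $(1,\amax)$, and the following hold.
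\begin{enumerate}
\item[(i)] For each $\alpha\in(0,\alpha_*)$, uniformly in $N$ and $\tau$,
\begin{equation}\label{scaling}
\E\Big(\int_0^\tau\varepsilon_N\,dt\Big)^\alpha\asymp\tau^{\zeta(\alpha)}\quad(b^{-N}\le\tau\le1),\qquad
\E M[0,\tau]^\alpha\asymp\tau^{\zeta(\alpha)}\quad(0<\tau\le1).
\end{equation}
\item[(ii)] For each $\tau>0$ and $\alpha\ge\alpha_*$, $\E M[0,\tau]^\alpha=\infty$. Moreover, $\Pb(M[0,\tau]>x)=x^{-\alpha_*+o(1)}$ as $x\to\infty$.
\item[(iii)] Almost surely, $M$ has Hausdorff dimension $\zeta'(1)=1-\Lambda'(1)/\log b\in(0,1)$.
\end{enumerate}
Finally, $M$ is nonzero and $M[0,1]$ has finite variance if and only if (\ref{theta}) holds.
\end{theorem}

The existence of $\beta_c$ is proved in Appendix~\ref{app:beta}, so in this section we distinguish the two cases by the sign of $\zeta'(1)$. Appendix~\ref{app:tail} shows that $\zeta(\alpha)\to-\infty$ as $\alpha\uparrow\amax$. Together with strict concavity, this gives the existence and uniqueness of $\alpha_*$ when $\zeta'(1)>0$. The same appendix proves the tail estimate in (ii). The last assertion of the theorem follows from the others, since $\zeta(2)=2-\mu$ and (\ref{theta}) implies $\amax>2$.

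\subsection{Convergence}

Let $\mathcal F_N$ be generated by the whole paths of the first $N$ levels. Put $w(t)=e^{-\theta t}\one_{\{t\ge0\}}$ and $U_N=[w,\varepsilon_N]$. Since
\begin{equation}\label{super}
K_Nw\le(1-\theta/\gamma_N)^{-1}w,
\end{equation}
the sequence $U_N\prod_{i\le N}(1-\theta/\gamma_i)$ is a nonnegative supermartingale. The product has a positive limit, so $U_N$ converges almost surely. By stationarity, $\int_{-\infty}^te^{\theta u}\varepsilon_N(u)\,du$ converges almost surely for all rational $t$. This gives vague convergence to a stationary measure $M$.

By Fatou's lemma, the mean of $M$ is $\bar m$ times Lebesgue measure for some $\bar m\le1$. In particular, a fixed time is almost surely not an atom, and $\int_I\varepsilon_N\to M(I)$ almost surely for each bounded interval $I$.

\subsection{Survival and scaling laws}

\begin{lemma}\label{lem:Lp}
If $1<\alpha\le\bar\alpha$ and $\zeta(\alpha)>1$, then $\sup_N\|U_N\|_\alpha<\infty$.
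\end{lemma}

\begin{proof}
Consider one level of rate $\gamma\ge1$ and a deterministic input function $x$ with $[w,x]<\infty$. Put $I_j=[j/\gamma,(j+1)/\gamma)$, $m_j=[w\one_{I_j},x]$ and $\alpha'=\min(\alpha,2)$. We claim that
\begin{equation}\label{onelevel}
\big\|[w,\Phi x]-[w,Kx]\big\|_\alpha\le C\,\|(m_j)\|_{\ell^{\alpha'}},
\end{equation}
with $C$ independent of $\gamma$. By duality, the left side is the norm of $[x,y-\E y]$, where $y=\Phi w$. By monotone approximation we may take $x$ bounded with compact support. For $t\ge0$ the process $y$ solves $dy=\gamma(w-y)dt+\kappa w\,(y/w)^sdW$ with $y(0)=0$. The stochastic Fubini theorem gives
\[
[x,y-\E y]=\kappa\int_0^\infty\chi\,(y/w)^s\,dW,\qquad
\chi(u)=\int_u^\infty e^{-(\gamma-\theta)(t-u)}w(t)\,x(-t)\,dt .
\]
On $I_j$ we have $\chi\le\chi_j:=e\sum_{l\ge j}e^{-(1-\theta)(l-j)}m_l$, and $\|(\chi_j)\|_{\ell^{\alpha'}}\le C\|(m_j)\|_{\ell^{\alpha'}}$.

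By Eq.~(\ref{impulse}) and a change of time unit, $\|y(t)\|_\alpha\le\|\xi_\theta\|_\alpha w(t)$. Doob's inequality for the submartingale $e^{\gamma t}y(t)$ shows that $\sigma_j=1+\sup_{I_j}y/w$ satisfies $\|\sigma_j\|_\alpha\le C$. Since $\kappa^2|I_j|=2/\beta$, the Burkholder-Davis-Gundy inequality bounds the left side of (\ref{onelevel}) by $C\|(\sum_j\chi_j^2\sigma_j^2)^{1/2}\|_\alpha$. The claim follows from Minkowski's inequality if $\alpha\ge2$, and from subadditivity of $v^{\alpha/2}$ if $\alpha<2$.

Apply (\ref{onelevel}) conditionally, with $x=\varepsilon_{N-1}$ and $\gamma=\gamma_N$. Then $\sum_jm_j=U_{N-1}$. By Jensen's inequality and Theorem~\ref{thm:moments},
\[
\E\sum_jm_j^\alpha\le C\gamma_N^{1-\alpha}a_{N-1}\le Cb^{N(1-\zeta(\alpha))}.
\]
Define $\eta\in(0,1]$ by $1/\alpha'=1-\eta+\eta/\alpha$, and interpolate the $\ell^{\alpha'}$ norm between $\ell^1$ and $\ell^\alpha$. With (\ref{super}) and H\"older's inequality we obtain
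\[
\|U_N\|_\alpha\le(1-\theta/\gamma_N)^{-1}\|U_{N-1}\|_\alpha+C\,b^{-N\eta(\zeta(\alpha)-1)/\alpha}\,\|U_{N-1}\|_\alpha^{1-\eta}.
\]
Hence $1+\|U_N\|_\alpha$ is bounded by a convergent infinite product.
\end{proof}

Suppose now that $\zeta'(1)>0$. By Lemma~\ref{lem:Lp}, $\int_I\varepsilon_N\to M(I)$ in $L^\alpha$ for every $\alpha<\alpha_*$. In particular $\bar m=1$.

To prove (i), it suffices by monotonicity to take $\tau=b^{-n}$ with $n\le N$. Apply duality to the levels $N,\dots,n+1$ and rescale time. This gives
\[
\E\Big(\int_0^\tau\varepsilon_N\Big)^\alpha=\tau^\alpha\,\E F_n(\psi),\qquad \psi=\Phi_1\cdots\Phi_{N-n}\one_{[0,1]}.
\]
By duality again, $|\psi|\eqd\int_0^1\varepsilon_{N-n}$. So $|\psi|$ has mean one and bounded moments of every order below $\alpha_*$. Also $\E|\psi|_\theta\le e^\theta\prod_i(1-\theta/\gamma_i)^{-1}$. The Paley-Zygmund and Markov inequalities show that, with probability at least $c$, both $|\psi|\ge1/2$ and $R(\psi)\le C$. Lemma~\ref{lem:comp} now gives $\E F_n(\psi)\ge ca_n$.

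For the upper bound, use $F_n(\psi)\le|\psi|^\alpha a_n$ if $\alpha\ge1$, and $F_n(\psi)\le C|\psi|_\theta^\alpha a_n$ if $\alpha<1$. Since $\tau^\alpha a_n\asymp\tau^{\zeta(\alpha)}$, the first relation in (\ref{scaling}) follows. Letting $N\to\infty$ gives the second.

For (iii), let $D=\zeta'(1)$, which is less than $1$ by strict concavity. Let $I_k(t)$ be the dyadic interval of length $2^{-k}$ containing $t$. For $\delta>0$ and small $u>0$, part (i) gives
\[
\E\,M\big\{t\in[0,1):M(I_k(t))>2^{-k(D-\delta)}\big\}\le C\,2^{k[u(D-\delta)+1-\zeta(1+u)]},
\]
which is summable in $k$. The moment of order $1-u$ treats the set where $M(I_k(t))<2^{-k(D+\delta)}$ in the same way. By the Borel-Cantelli lemma, the dyadic local dimension equals $D$ at $M$-almost every point. Billingsley's lemma then gives (iii).

\subsection{Divergence of high moments}

We still assume $\zeta'(1)>0$. Let $K_{>n}=\prod_{i>n}K_i$. This operator is convolution with the law of a convergent sum of independent exponential times. By $L^1$ convergence and Fatou's lemma,
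\[
\E\big(M[-b^{-n},0]\,\big|\,\mathcal F_n\big)\ge b^{-n}\,[K_{>0}\one_{[0,1]},X_n].
\]
Combining this with (\ref{convex}), we find $c_1>0$ such that
\begin{equation}\label{lower}
\E\,\phi\big(M[0,b^{-n}]\big)\ge\E\,\phi\big(c_1b^{-n}\varepsilon_n(0)\big)
\end{equation}
for all $n$ and all nondecreasing convex $\phi\ge0$.

Place $\lfloor b^n\rfloor$ disjoint intervals $I_j$ of length $b^{-n}$ in $[0,1]$. By (\ref{lower}) and $\zeta(\alpha_*)=1$, we have $\E\sum_jM(I_j)^{\alpha_*}\ge c$. On the other hand, part (i) with any $\alpha\in(1,\alpha_*)$ shows that $\max_jM(I_j)\to0$ in probability. Hence $\sum_jM(I_j)^{\alpha_*}$ tends to zero in probability. It is bounded by $M[0,1]^{\alpha_*}$, so dominated convergence forces $\E M[0,1]^{\alpha_*}=\infty$. By stationarity, the same holds for every interval of positive length.

\subsection{Extinction}

We first show that either $\bar m=1$ or $M=0$. This plays the role of Kahane's projection property for products of independent factors \cite{kahane}.

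Take a continuous probability density $h$ supported in $[0,1]$, and set $h_n=K_{>n}h$. Then $e^{\theta t}h_n(t)\to e^{\theta t}h(t)$ uniformly, that is, $|h_n-h|\le o(1)\,w$. Hence the martingale $[h_N,\varepsilon_N]$ converges almost surely to $[M,h]$.

For a nonnegative function $x$ with $K_{n+1}x$ finite, define
\[
\Gamma_n(x)=\E\lim_{N\to\infty}[h_N,\Phi_N\cdots\Phi_{n+1}x]\le[h_n,x],
\]
where the limit is that of a nonnegative martingale. This functional is additive. Indeed, by duality the $N$th term has the law of $[x,\Phi_{n+1}\cdots\Phi_Nh_N]$, which is linear in $x$. Given $x_1$ and $x_2$, pass to a subsequence along which the corresponding pair converges in law. The two components of the limit have means $\Gamma_n(x_1)$ and $\Gamma_n(x_2)$, and their sum has mean $\Gamma_n(x_1+x_2)$.

The Riesz representation theorem for $L^1$ now gives $\Gamma_n(x)=[h_n-g_n,x]$, with a deterministic function $0\le g_n\le h_n$. With constant input, the levels beyond $n$ form a time-rescaled copy of the whole hierarchy. Therefore $\Gamma_n(1)=\bar m$ and $\int g_n=1-\bar m$. Furthermore,
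\[
[g_n,\varepsilon_n]=[h_n,\varepsilon_n]-\E\big([M,h]\,\big|\,\mathcal F_n\big)\longrightarrow0\quad\text{almost surely}.
\]
For $u\in[0,3]$, the variable $[g_n(\cdot-u),\varepsilon_n]$ has the same law as $[g_n,\varepsilon_n]$ and is at most $C\sup_NU_N$. Its integral over $u\in[0,3]$ thus tends to zero in probability. But for $t\in[2,3]$,
\[
\int_0^3g_n(t-u)\,du\ge\int_0^2g_n\ge1-\bar m-o(1).
\]
Hence $(1-\bar m)M[-3,-2]=0$ almost surely, which proves the alternative.

Now let $\Lambda'(1)\ge\log b$, so that $H_n\ge n\log b$ for all $n$. Appendix~\ref{app:fluct} proves that
\begin{equation}\label{escape}
\E\big[\varepsilon_n(0);\ \log\varepsilon_n(0)\ge H_n+c\sqrt n\,\big]\ge c .
\end{equation}
Put $S_n=\int_0^2\varepsilon_n$. If $t\in[0,1]$ and $\varepsilon_n(t)\ge b^ne^{c\sqrt n}$, then by (\ref{persist}) we have $S_n\ge e^{c\sqrt n}/4$ with conditional probability at least $c_0$. Integrating over $t$ gives
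\[
\E\big[S_n;\ S_n\ge\tfrac14e^{c\sqrt n}\big]\ge c_0c .
\]
So $S_n$ is not uniformly integrable. If $\bar m$ were equal to $1$, Scheff\'e's lemma would give $S_n\to M[0,2]$ in $L^1$, a contradiction. Hence $M=0$. This argument includes the critical case $\Lambda'(1)=\log b$.

\section{Application to empirical correlation matrices}\label{sec:eigen}

Consider $p$ log-prices with increments $\varepsilon_N(t)^{1/2}d\boldsymbol B(t)$, where $\boldsymbol B$ is a standard Brownian motion in $\mathbb R^p$ independent of the background. Sample them at a fixed lag $\tau$ and normalize the returns to unit variance. When $\beta>\beta_c$ and $N\to\infty$, the returns converge in law to
\[
\boldsymbol r_t=v_t^{1/2}\boldsymbol\eta_t,\qquad v_t=\tau^{-1}M\big((t-1)\tau,t\tau\big],\qquad t=1,\dots,T,
\]
where the $\boldsymbol\eta_t$ are independent standard Gaussian vectors, independent of $M$. As in Ref.~\cite{source}, the empirical correlation matrix is $\mathbf C=T^{-1}\sum_t\boldsymbol r_t\boldsymbol r_t^\top$.

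Let $p,T\to\infty$ with $p/T\to q\in(0,\infty)$. The sequence $v_t$ is stationary and ergodic, so its empirical distribution converges almost surely to the law of $v_1$. For weights with this property that are independent of the $\boldsymbol\eta_t$, the eigenvalue distribution of $\mathbf C$ converges almost surely to a deterministic law \cite{mp,sb}. We denote this law by $\rho_\tau$. Its resolvent $g$ satisfies
\begin{equation}
z=\frac1g+\E\,\frac{v_1}{1-qgv_1}.
\end{equation}
This is the equation used in Refs.~\cite{biroli,source}, with the background law now supplied by the dynamics.

\begin{theorem}\label{thm:eigen}
Assume (\ref{par}) and $\beta>\beta_c$. In both classes, for every $\tau>0$ and $q\in(0,\infty)$,
\[
\rho_\tau(\lambda,\infty)=\lambda^{-\alpha_*+o(1)},\qquad\lambda\to\infty .
\]
The moment of $\rho_\tau$ of order $\alpha>0$ is finite if and only if $\alpha<\alpha_*$. For $1<\alpha<\alpha_*$,
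\[
\int\lambda^\alpha\rho_\tau(d\lambda)\asymp\tau^{\zeta(\alpha)-\alpha},\qquad\tau\to0.
\]
In particular, $\rho_\tau$ has finite variance exactly when (\ref{theta}) holds, and the variance is then of order $\tau^{-\mu}$ as $\tau\to0$.
\end{theorem}

\begin{proof}
Let $P(x)=\Pb(v_1>x)$, and split $\mathbf C$ according to whether $v_t\le x$ or $v_t>x$. The first part has norm at most $x(1+\sqrt q)^2+o(1)$ \cite{geman}. The second has rank at most $T(P(x)+o(1))$. Therefore
\[
\rho_\tau\big((1+\sqrt q)^2x,\infty\big)\le P(x)/q .
\]
If $x\ge4/q$, then $P(x)\le q/4$ by Markov's inequality. By the MP law, the matrix $T^{-1}\sum_{v_t>x}\boldsymbol\eta_t\boldsymbol\eta_t^\top$ then has $T(P(x)+o(1))$ eigenvalues above $(\sqrt q-\sqrt{P(x)})^2-o(1)\ge q/4-o(1)$. Since $\mathbf C$ dominates $x$ times this matrix,
\[
\rho_\tau\big[qx/4,\infty\big)\ge P(x)/q,\qquad x\ge4/q .
\]
Integrating the two bounds gives
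\[
c\,\big(\E v_1^\alpha-(4/q)^\alpha\big)\le\int\lambda^\alpha\rho_\tau(d\lambda)\le C\,\E v_1^\alpha,
\]
with constants independent of $\tau$. All the statements now follow from Theorem~\ref{thm:main}, because $\zeta(\alpha)<\alpha$ for $\alpha>1$.
\end{proof}

Related tail comparisons in free probability appear in Ref.~\cite{kitagawa}. The different ensemble in which each asset has its own independent multifractal volatility was studied by Allez, Rhodes and Vargas \cite{arv}.

\section{Discussion}\label{sec:disc}

\subsection{Accuracy of the frozen approximation}

The Meijer $G$-function background assigns the value $(\E\xi^\alpha)^N$ to the moment of order $\alpha$. By Theorem~\ref{thm:moments}, for $1<\alpha<\amax$ and any finite $b$ this is too large by a factor that grows exponentially in $N$. As an illustration, take the Wishart class with $b=2$ and the value $\beta=9.57$ reported in Ref.~\cite{source}. The frozen approximation gives $\mu=\log_2(1+1/\beta)\approx0.14$, whereas Eq.~(\ref{mu}) gives $\mu\approx0.09$.

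The same effect appears in the criterion for finite variance. Independent multipliers would lead to the condition $\E\xi^2<b$, which reads $\sum_{n\ge0}b^{-n}<\tilde\beta$. The dynamics replaces this geometric series by the theta series in (\ref{theta}). As $b\to1$, the threshold for $\beta$ is thus of order $(\log b)^{-1/2}$ instead of $(\log b)^{-1}$.

Survival can be certified from finitely many levels, since it is equivalent to $H_n<n\log b$ for some $n$. The case $n=1$ is the classical condition $\E[\xi\log\xi]<\log b$ of Ref.~\cite{kp}. For the Wishart class with $\beta=9.57$, it holds for all $b\ge1.06$.

\subsection{The two universality classes}

At fixed $N$ the two classes have very different tails, since only the Wishart background has all its moments finite. Theorem~\ref{thm:eigen} shows that this distinction disappears when the cascade continues indefinitely below the sampling lag. Both classes then give a power law. Its index is set by $\zeta(\alpha_*)=1$, and in the inverse Wishart class it is strictly smaller than the single-level value $\beta+1$.

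The theorem also suggests a test of the cascade interpretation. In this model the moments of the spectrum scale with the sampling lag, and their exponents are those of the time-averaged volatility. Comparing spectra at several lags would therefore probe the cascade itself, which a fit at a single lag cannot do. We have not carried out this test on data.

\section{Conclusions}\label{sec:concl}

We have shown that the equations of H theory, with a constant scale ratio and a common shape parameter above a sharp threshold, generate a stationary multifractal cascade. No independence of multipliers and no large separation of scales is assumed. The range of finite moments, the scaling laws, the dimension and the tail index of the eigenvalue distribution are all governed by the single function $\Lambda$. Its value at order two, when finite, is given exactly by Eq.~(\ref{mu}).

Several questions remain open. We have no closed form for $\beta_c$ or for $\Lambda$ at general order, and the tails are determined only to logarithmic accuracy. Our background is also scalar, so the joint dynamics of a matrix-valued background is not covered.

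\appendix

\section{Fluctuations of the dual cascade}\label{app:fluct}

This appendix proves strict convexity of $\Lambda$, the bound (\ref{escape}) and differentiability at $1$. The first two rely on the fact that the mass of the dual cascade can jump by a large factor while its profile stays localized.

\begin{lemma}\label{lem:jump}
For every $R\ge1$ there is $R'$ with the following property. For every $J\ge1$ there is $c>0$ such that all probability measures $h$ on $[0,\infty)$ with $R(h)\le R$ satisfy
\[
\Pb\big(|\Psi h|\ge J,\ R(\Psi h)\le R'\big)\ge c.
\]
\end{lemma}

\begin{proof}
Let $y=\Phi h$ and $L=1+\theta^{-1}\log(2R)$, so that $h[0,L-1]\ge1/2$. By Eq.~(\ref{impulse}), $y(L)$ stochastically dominates $\frac12\min_{[1,L]}\varphi$, which is an unbounded random variable in both classes. Hence $z=y(L)\ge4J$ with a probability bounded below in terms of $J$ and $R$.

On this event, Eq.~(\ref{mean}) gives
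\[
\E\Big[\int_L^\infty e^{\theta t}y\,dt\,\Big|\,\mathcal G_L\Big]\le\frac{e^{\theta L}z+R}{1-\theta}\le C_Rz .
\]
By (\ref{persist}) and Markov's inequality, with conditional probability at least $c_0/2$ we have both $|y|\ge z/4$ and $\int_L^\infty e^{\theta t}y\,dt\le2C_Rz/c_0$. Then $|\Psi h|=|y|\ge J$ and $R(\Psi h)\le R(y)\le e^{\theta L}+8C_R/c_0$. The last bound does not depend on $J$.
\end{proof}

\subsection{Strict convexity}

We use Hellinger affinities, in the manner of Kakutani \cite{kakutani}. Suppose that $\Lambda$ is affine on $[\alpha_-,\alpha_+]\subset(0,\bar\alpha]$, with $\alpha_-<\alpha_+$. Let $\Pb^\pm$ be the law of $(\psi_0,\dots,\psi_n)$ weighted by $Z_n^{\alpha_\pm}/a_n(\alpha_\pm)$, and let $\Delta$ be the geometric mean of the two weights. By (\ref{Lambda}), $\E\Delta\ge c_2>0$ for all $n$.

The weights factor as $\prod_{k=1}^nf_k^\pm$, where
\[
f_k^\pm=F^\pm_{n-k}(\psi_k)/F^\pm_{n-k+1}(\psi_{k-1})
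\]
and $F^\pm$ is taken at order $\alpha_\pm$. Each factor has conditional mean one given the past. Put
\[
\varrho_k=\E\Big[\sqrt{f_k^+f_k^-}\,\Big|\,\psi_{k-1}\Big]=1-\tfrac12\,\E\Big[\Big(\sqrt{f_k^+}-\sqrt{f_k^-}\Big)^2\,\Big|\,\psi_{k-1}\Big].
\]
If $R(\psi_{k-1})\le R$ and $R(\psi_k)\le R'$, Lemma~\ref{lem:comp} gives $f_k^\pm\asymp(Z_k/Z_{k-1})^{\alpha_\pm}$, with constants depending on $R$. For $J$ large enough, the event in Lemma~\ref{lem:jump} therefore implies $f_k^+\ge\max(1,4f_k^-)$. Thus $\varrho_k\le1-c_R$ whenever $R(\psi_{k-1})\le R$, for some $c_R>0$.

Let $\mathcal B$ be the event that $R(\psi_{k-1})\le R$ for at least $n/2$ of the indices $k$. Since $\E[\Delta/\prod_k\varrho_k]=1$, we get $\E[\Delta;\mathcal B]\le(1-c_R)^{n/2}$. By Lemmas~\ref{lem:loc} and \ref{lem:comp} and (\ref{Lambda}),
\[
\Pb^+\big(R(\psi_k)>R\big)=\frac{\E[F^+_{n-k}(\psi_k);\,R(\psi_k)>R]}{a_n(\alpha_+)}\le CR^{-\alpha_+/2}.
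\]
The inequalities of Cauchy-Schwarz and Markov give $\E[\Delta;\mathcal B^c]\le\Pb^+(\mathcal B^c)^{1/2}\le CR^{-\alpha_+/4}$. Taking first $R$ and then $n$ large contradicts $\E\Delta\ge c_2$.

\subsection{Size-biased fluctuations}

Following the size-biasing method \cite{kp,lpp}, let $\Q$ be the law of the dual chain weighted by the martingale $Z_n$. Put $\pi_k=\psi_k/Z_k$. For a probability measure $\pi$ on $[0,\infty)$, let $H_m(\pi)=\E\big([\pi,X_m]\log[\pi,X_m]\big)$. Then
\begin{equation}\label{doob}
\E_\Q[\log Z_n\,|\,\psi_0,\dots,\psi_k]=\log Z_k+H_{n-k}(\pi_k).
\end{equation}
Jensen's inequality gives $0\le H_m(\pi)\le H_m$. Taking expectations in (\ref{doob}) shows that $H_n$ is subadditive and that
\begin{equation}\label{increment}
H_{k+1}-H_k=\E_\Q H_1(\pi_k)\in[0,H_1].
\end{equation}

We next show that, uniformly in $m$,
\begin{equation}\label{entropy}
H_m-H_m(\pi)\le C+\theta^{-1}\log R(\pi).
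\end{equation}
For $m\ge1$, let $x=X_{m-1}(\cdot/b)$ and $V=Kx=\E[X_m|x]$. Equation~(\ref{impulse}) and the log-sum inequality give
\[
H_m-\E[V(0)\log V(0)]=\E\Big[X_m(0)\log\frac{X_m(0)}{V(0)}\Big]\le\int_0^\infty\E\big[\varphi(t)\log(e^t\varphi(t))\big]dt.
\]
The last integral equals $H_1$ if $s=1/2$ and $1/\beta$ if $s=1$. By Jensen's inequality, $H_m(\pi)\ge\E([\pi,V]\log[\pi,V])$. Since $e^tV(t)$ is nondecreasing, $[\pi,V]\ge e^{-t}\pi[0,t]\,V(-t)$ for every $t\ge0$. As $V$ is stationary with mean one, we obtain
\begin{align*}
\E[V(0)\log V(0)]-H_m(\pi)&\le\int\E\Big[V(-t)\log\frac{V(-t)}{[\pi,V]}\Big]\pi(dt)\\
&\le\int\big(t-\log\pi[0,t]\big)\,\pi(dt)\le\theta^{-1}\log R(\pi)+1 .
\end{align*}
This proves (\ref{entropy}).

Let $d_1,\dots,d_n$ be the increments of the $\Q$-martingale (\ref{doob}). Their sum is $S=\log Z_n-H_n$. By (\ref{increment}) and (\ref{entropy}),
\[
|d_k-\log(Z_k/Z_{k-1})|\le C\big(1+\log R(\psi_k)+\log R(\psi_{k-1})\big).
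\]
Lemma~\ref{lem:loc} with $\alpha=1$ gives $\E_\Q R(\psi_k)\le C$. Under $\Pb$, the conditional moment of order $\bar\alpha$ of $Z_k/Z_{k-1}$ is at most $a_1(\bar\alpha)$. Hence $\E_\Q d_k^4\le C$.

For a suitable $R$, we have $R(\psi_{k-1})\le R$ with $\Q$-probability at least $1/2$. Given this, the event in Lemma~\ref{lem:jump} has conditional $\Q$-probability at least $c$, and it implies $d_k\ge1$ if $J$ is large. Hence $\E_\Q d_k^2\ge c$.

Orthogonality and Burkholder's inequality now give $\E_\Q S^2\ge cn$ and $\E_\Q S^4\le Cn^2$. Since $S$ is centered, H\"older's inequality yields $\E_\Q S_+=\frac12\E_\Q|S|\ge c\sqrt n$. The Paley-Zygmund inequality gives $\Q(S\ge c\sqrt n)\ge c$, which is (\ref{escape}).

Finally, let $\sigma_-\le\sigma_+=\lim H_n/n$ be the one-sided derivatives of $\Lambda$ at $1$. The constants in (\ref{Lambda}) are uniform near $\alpha=1$. So for fixed $u>0$ and large $n$, convexity gives
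\[
\E_\Q Z_n^{-u/n}=a_n(1-u/n)\ge c\,e^{-u\sigma_-},
\]
with $c$ independent of $u$. The left side tends to $e^{-u\sigma_+}$, because $S/n\to0$ in $\Q$-probability and $\E_\Q Z_n^{-2u/n}\le1$. Letting $u\to\infty$ gives $\sigma_+\le\sigma_-$. Thus $\Lambda$ is differentiable at $1$.

\section{The critical value of $\beta$}\label{app:beta}

Fix $s$ and $b$, and let $\mathcal S$ be the set of $\beta$ for which $\Lambda'(1)<\log b$. The following three steps show that $\mathcal S=(\beta_c,\infty)$ with $0<\beta_c<\infty$.

{\it Monotonicity.} For fixed $h$ and $x$, the law of $[h,\Phi x]$ increases in the convex order as $\beta$ decreases. For $s=1/2$ this follows from Lemma~\ref{lem:dual}, since $G_\beta/\beta$ is a reverse martingale in $\beta$. For $s=1$, increasing $\kappa$ multiplies the field $\mathcal E$ by an independent field of mean one. By duality, $\varepsilon_n(0)$ has the law of $[h,\Phi_ix]$ for any chosen level $i\le n$, where $h$ and $x$ are built from the other levels. This remains true when $\beta$ varies from level to level, so we may change $\beta$ one level at a time. It follows that $H_n$, and hence $\Lambda'(1)$, is nonincreasing in $\beta$.

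{\it Openness.} We have $\beta\in\mathcal S$ if and only if $a_n(\alpha)<b^{n(\alpha-1)}$ for some $n$ and some $\alpha\in(1,\amax)$. This inequality persists when $\beta$ is lowered slightly. For $s=1/2$, $G_\beta$ is stochastically increasing in $\beta$, so the same replacement argument gives $a_n(\alpha;\beta')\le(\beta/\beta')^{n\alpha}a_n(\alpha;\beta)$ for $\beta'<\beta$. For $s=1$, iterating Eq.~(\ref{phiIW}) writes $\varepsilon_n(0)$ as an integral over the times $t_1,\dots,t_n$ spent at each level. The integrand is continuous in $\beta$ as an element of $L^\alpha$, with norm $\prod_i\gamma_ie^{-\gamma_it_i[1-(\alpha-1)/\beta]}$. So $a_n(\alpha)$ is continuous for $\beta>\alpha-1$.

{\it Both cases occur.} As $\beta\to\infty$, $\Lambda'(1)\le\E[\xi\log\xi]\to0$. For small $\beta$, note that $\bar t_k=\E\int t\,\psi_k(dt)$ obeys $\bar t_k=(\bar t_{k-1}+1)/b$, so $\bar t_k\le1/(b-1)$. With $L=4/(b-1)$, Markov's inequality gives $\Q(\pi_k[0,L]\ge1/2)\ge1/2$. Apply (\ref{convex}) with $\phi(v)=v\log^+v$, and use (\ref{increment}). This yields
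\[
\Lambda'(1)\ge\tfrac12\big[\E\,\phi(e^{-L}\xi/2)-e^{-1}\big].
\]
As $\beta\to0$, $\xi$ tends to zero in probability while keeping mean one. The right side therefore diverges.

\section{Derivation of the tail asymptotics}\label{app:tail}

We first show that $\zeta(\alpha)\to-\infty$ as $\alpha\uparrow\amax$. Let $\alpha\ge1$, $\ell(h)=\sup_uh[u,u+1]$ and $y=\Phi h$ at unit rate. Then $\ell(\Psi h)\ge\ell(y)$. Applying (\ref{persist}) at the first time that $y$ exceeds $z$ gives $\Pb(\ell(y)\ge z/4)\ge c_0\Pb(\sup y>z)$.

Since $Kh(u+1)\ge e^{-1}h[u,u+1]$, we also have
\[
\E\sup y^\alpha\ge e^{-\alpha}\ell(h)^\alpha\,\omega(\alpha),\qquad
\omega(\alpha)=\begin{cases}\Gamma(\beta+\alpha)/[\beta^\alpha\Gamma(\beta)],&s=1/2,\\(\beta+1)/(\beta+1-\alpha),&s=1.\end{cases}
\]
For $s=1/2$ this follows from $y(u+1)\eqd\xi\,Kh(u+1)$. For $s=1$, $\sup y$ is at least $y(u+1)$ times an independent copy of $\sup\varphi$. We then use Jensen's inequality for $y(u+1)$ and the fact that $\log\sup\varphi$ is exponential with rate $\beta+1$.

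Iterating these bounds and using $Z_n\ge\ell(\psi_n)$, we find
\[
\Lambda(\alpha)\ge\log\omega(\alpha)+\log c_0-\alpha\log(4e).
\]
This gives $\zeta(\alpha)\to-\infty$ in both classes.

Now let $\zeta'(1)>0$ and $U=M[0,1]$. All moments of $U$ of order below $\alpha_*$ are finite, so $\Pb(U>x)\le x^{-\alpha_*+o(1)}$.

For the lower bound, take $\alpha\in(\alpha_*,\amax)$ at which $\Lambda$ is differentiable. Then $\sigma=\Lambda'(\alpha)-\log b>0$. Put $\mathcal V_n=b^{-n}\varepsilon_n(0)$. By (\ref{Lambda}) and Chernoff's bound, $n^{-1}\log\mathcal V_n\to\sigma$ in probability under the law weighted by $\mathcal V_n^\alpha$. Since $\E\mathcal V_n^\alpha\asymp b^{-n\zeta(\alpha)}\ge b^{-n}$, it follows that for $0<\delta<\sigma$ and large $n$,
\[
b^n\,\Pb\big(\mathcal V_n\ge e^{n(\sigma-\delta)}\big)\ge c\,e^{-n\alpha(\sigma+\delta)}.
\]
Given a large $x$, let $n$ be the least integer with $c_1e^{n(\sigma-\delta)}\ge2x$. The function $v\mapsto(v-x)_+$ is convex and superadditive on $[0,\infty)$, so (\ref{lower}) gives
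\[
\E(U-x)_+\ge\lfloor b^n\rfloor\,\E(c_1\mathcal V_n-x)_+\ge c\,x^{1-\alpha(\sigma+\delta)/(\sigma-\delta)}.
\]
Letting $\delta\downarrow0$ and then $\alpha\downarrow\alpha_*$, we obtain $\E(U-x)_+\ge x^{1-\alpha_*-o(1)}$.

By H\"older's inequality, $\E(U-x)_+\le\|U\|_{\alpha'}\Pb(U>x)^{1-1/\alpha'}$ for $1<\alpha'<\alpha_*$. Letting $\alpha'\uparrow\alpha_*$ gives $\Pb(U>x)\ge x^{-\alpha_*-o(1)}$. Each of the intervals $[0,1]$ and $[0,\tau]$ is covered by finitely many translates of the other, so $M[0,\tau]$ has the same tail exponent. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
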